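\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcounter{step}[subsection]
\newcommand*{\step}{\refstepcounter{step}\medskip\textbf{\thestep. }}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\E}{\mathsf E}
\newcommand*{\PP}{\mathsf P}
\newcommand*{\bbR}{\mathbb R}
\newcommand*{\cP}{\mathcal P}
\newcommand*{\cPo}{\mathcal P^\circ}
\newcommand*{\cF}{\mathcal F}
\newcommand*{\cK}{\mathcal K}
\newcommand*{\cL}{\mathcal L}
\newcommand*{\cE}{\mathcal E}
\newcommand*{\one}{\mathbf 1}
\newcommand*{\ol}{\overline}
\newcommand*{\ul}{\underline}

\title{Sequential tracking of a hidden birth--death process:
monotone rules and switching surfaces}
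\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden birth--death chain with finitely many states modulates a L\'evy
process within a one-parameter exponential family. An observer tracks the
chain, paying a discounted running loss, convex in the announced value, and a
price for each unit change of this value. Under an explicit monotonicity
condition on the costs and rates, we construct an optimal rule which keeps the
announced value between two monotone functions of the posterior distribution.
For Brownian noise the switching sets are bounded by Lipschitz surfaces. Apart
from a trivial degenerate case, they are the only monotone sets that satisfy
certain necessary sign conditions and solve a system of integral equations.
With two states, the assumptions allow unequal rates, unequal costs and any
pair of locally equivalent L\'evy laws. The theorem of Muravlev, Urusov and
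Zhitlukhin is the symmetric two-state Brownian case.
\end{abstract}

\section{Introduction}
An observer receives a noisy record of a Markov chain and must keep announcing
an estimate of its current state. Errors are charged per unit of time, and each
revision of the estimate has a price. With two states this is a problem of
detecting repeated changepoints. With more states the observer must also decide
in which direction, and how far, to move.

Muravlev, Urusov and Zhitlukhin \cite[Theorem~1]{MUZ} solved the problem for a
symmetric two-state chain, symmetric costs and Brownian noise. Let $\lambda$ be
the jump rate and $\alpha$ the discount rate. If the fixed price of a switch is
below $(2\lambda+\alpha)^{-1}$, one should switch when the posterior mean
reaches levels $\pm B$, which are uniquely determined by two pasting
conditions. Otherwise one should never switch.

Here this theorem is extended to birth--death chains with any finite number of
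states, observed through an exponential family of L\'evy processes. We assume
that the loss is convex in the announced value, that switching costs add up over
unit steps, and that a finite list of inequalities between the parameters holds
(condition~(H) below). These inequalities impose nothing on the rates when the
switching costs are constant and the loss is a convex function of the error.
They also hold for two states with arbitrary rates, error costs, fixed costs and
false alarm penalties.

Theorem~\ref{th:1} gives an optimal rule and shows that its switching sets are
monotone in the likelihood ratio order. Theorem~\ref{th:2} determines these
sets when the noise is Brownian: the levels $\pm B$ become Lipschitz surfaces,
and the pasting conditions become integral equations. Outside a degenerate
case, their solution is unique in a natural class of monotone sets. We do not
treat chains that skip states, or the $0$--$1$ loss with three or more
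announced values.

The problem splits into two-mode problems, each governed by a double obstacle
problem for the filter. Two points then require a new argument. First, when the
cost of switching up and back depends on the hidden state, the two obstacles
are not parallel, and the usual monotonicity argument does not apply. We
restore it by dividing by a suitable linear function, a different one for each
obstacle. Second, the integral equations hold only on the unknown surfaces, and
the filter is a degenerate diffusion of arbitrary dimension. We show that these
equations force smooth fit. A coupling then carries this local information to
the whole state space.

The closest earlier work is as follows. Gapeev \cite{Gapeev10} treated a
symmetric two-state chain in Brownian noise with unequal false alarm penalties,
under a restriction on the parameters. In \cite{Gapeev16} he obtained estimates
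of the boundaries in a related non-symmetric problem. Two-mode switching of
one-dimensional diffusions was solved in considerable generality in
\cite{BE,JZ}. The Brownian two-state case belongs to that circle of problems,
and we work it out mainly to recover the theorem of \cite{MUZ}. The
one-dimensional theory does not apply when there are more states or when the
observations jump. Bayraktar and Ludkovski \cite{BL} allow general finite
chains with compound Poisson observations, and describe an optimal rule through
dynamic programming. For our class of models we obtain, in addition, the shape
of the switching sets.

Several of our tools are known. The link between two-mode switching and double
obstacle problems appears in \cite{HJ} and, for a two-state filter, in
\cite{DZZ}. Splitting a control into levels follows \cite{GT}, and our
approximation is a variant of the penalty method \cite{Stettner}. Likelihood
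ratio monotonicity under partial observation goes back to \cite{Lovejoy} (see
also \cite{Krishnamurthy}), and total positivity of birth--death chains to
\cite{KM}. Uniqueness for the integral equation of an optimal stopping boundary
was proved in \cite{Peskir}. Versions for multidimensional stopping problems
are given in \cite{CCMS,EP}, and a version for the two time-dependent
boundaries of a one-dimensional game in \cite{DF}. We are not aware of a result
that covers the coupled surfaces arising here.

Section~\ref{sec:problem} sets up the model, Section~\ref{sec:solution} states
the results, and Section~\ref{sec:proofs} proves them. The facts about the
filter that we use are collected in the appendix.

\section{The problem}\label{sec:problem}
Let $\theta$ be a c\`adl\`ag Markov chain on $\{0,\dots,N\}$, $N\ge1$, whose
generator $Q=(\lambda_{ij})$ satisfies $\lambda_{ij}=0$ for $|i-j|>1$. Denote by
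$\cP$ the simplex of distributions on this set, by $e_0,\dots,e_N$ its
vertices, and by $\cPo$ the set of distributions with positive entries.

Under a reference measure $\PP^0$, let $X$ be a L\'evy process in $\bbR^d$. Let
$Y$ be a real process, adapted to the filtration of $X$, such that $(X,Y)$ is
also a L\'evy process. Fix $h_0<\dots<h_N$ with
$\kappa_i:=\log\E^0e^{h_iY_1}<\infty$. Under $\PP_p$, $p\in\cP$, the chain has
initial distribution $p$, and, given $\theta$, the law of $X$ on $[0,t]$ has
density
\begin{equation}\label{density}
L_t(\theta)=\exp\Bigl\{\int_0^t h_{\theta_{s-}}\,dY_s
-\int_0^t\kappa_{\theta_s}\,ds\Bigr\}
\end{equation}
with respect to $\PP^0$. Only $X$ is observed, and $(\cF_t)$ is the usual
augmentation of its filtration.

In the \emph{Brownian case}, $X=Y$ is a standard Brownian motion under $\PP^0$,
so that $X_t=\int_0^th_{\theta_s}ds+W_t$ under $\PP_p$. Taking a Poisson process
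instead gives any strictly increasing positive intensities. For $N=1$ the model
includes every pair of L\'evy laws that are equivalent on finite time
intervals: take $h_0=0$, $h_1=1$, and let $Y$ be the log-likelihood ratio (see
\cite[Section~33]{Sato}).

A control is an adapted c\`adl\`ag process $A$ with values in $\{0,\dots,M\}$,
$M\ge1$, which may jump at time zero. Let $\alpha>0$, and let
$\ell_0,\dots,\ell_M,c^+,c^-$ be real functions of the state with $c^\pm\ge0$
and $w:=c^++c^->0$. Put
\begin{multline}\label{J}
J(p,A)=\E_p\biggl[\int_0^\infty e^{-\alpha t}\ell_{A_t}(\theta_t)\,dt\\
+\sum_{t\ge0}e^{-\alpha t}\bigl(c^+(\theta_t)(\Delta A_t)_+
+c^-(\theta_t)(\Delta A_t)_-\bigr)\biggr],
\end{multline}
where $z_\pm=\max(\pm z,0)$. We look for
$V(p,a)=\inf\{J(p,A):A_{0-}=a\}$ and for a control attaining it.

A function $v$ of the state is identified with the vector $(v_i)$ and with the
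linear function $v(p)=\sum_ip_iv_i$. Every function $G$ on $\cP$ is extended to
nonnegative vectors by $G(sp)=sG(p)$, $s\ge0$, and subsets of $\cP$ are extended
to cones. The $\ell^1$-norm is denoted by $\|\cdot\|$. For $k=1,\dots,M$ define
\[
f_k=\ell_{k-1}-\ell_k,\qquad
g_k^-=(\alpha-Q)c^-+f_k,\qquad g_k^+=(\alpha-Q)c^+-f_k .
\]

For real vectors write $u\preceq v$ if $u_iv_j\ge u_jv_i$ for all $i<j$. On
$\cPo$ this is the likelihood ratio order, and monotonicity of functions and
sets on $\cPo$ always refers to it. The Binet--Cauchy identity
\begin{equation}\label{BC}
n(p)v(q)-n(q)v(p)=\sum_{i<j}(p_iq_j-p_jq_i)(n_iv_j-n_jv_i)
\end{equation}
shows that $p\mapsto v(p)/n(p)$ is nondecreasing on $\cPo$ whenever $n\ge0$,
$n\neq0$ and $n\preceq v$. Our assumption is the following.

\medskip\noindent
\textbf{(H)} \emph{We have $f_1\ge\dots\ge f_M$, and there are nonzero vectors
$n^-,n^+\ge0$ such that, for all $k$,
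\[
n^-\preceq v\ \text{ for }v\in\{Qn^-,w,g_k^-\},\qquad
v\preceq n^+\ \text{ for }v\in\{Qn^+,w,g_k^+\}.
\]}

The first requirement says that $\ell_a(i)$ is convex in $a$. The second holds
in each of the following situations.

(A) The rates are arbitrary, $w$ is constant, and each $g_k^-$ is nondecreasing
in the state. Then $n^\pm=(1,\dots,1)$ will do. This covers constant $c^\pm$
with $\ell_a(i)$ any convex function of $i-a$. It also covers constant $c^\pm$
with $M=1$ and a weighted $0$--$1$ loss for the event $\{\theta_t\ge j\}$.

(B) The chain is a sum of $N$ independent two-state chains with the same rates,
that is, $\lambda_{i,i+1}=(N-i)\lambda^+$ and $\lambda_{i,i-1}=i\lambda^-$. The
vectors $c^\pm$ and $f_k$ are affine in $i$, $c^-$ is nondecreasing, $c^+$ is
nonincreasing, and $f_k(0)\le0\le f_k(N)$. Take $n_i^-=N-i$ and $n_i^+=i$. For
affine $v$, the relations $n^-\preceq v$ and $v\preceq n^+$ mean $v_N\ge0$ and
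$v_0\ge0$, respectively. Since $Q$ preserves affine vectors, the required
inequalities follow. An example is $\ell_a(i)=(i-a)^2$ with $M\le N$.

For $N=M=1$ every vector is affine. Thus (B) contains the two-state problems
with arbitrary rates, error costs, fixed costs and extra penalties for a false
switch.

\section{Solution of the problem}\label{sec:solution}
\subsection{Main results}
Let $\Pi_t$ be the conditional distribution of $\theta_t$ given $\cF_t$. As
shown in the appendix, $\Pi_t=pZ_t/\|pZ_t\|$, where $Z_t$ is a nonnegative
matrix computed from the observations. The process $\Pi$ is Feller on $\cP$,
with semigroup
\[
P_tG(p)=\E^0G(pZ_t).
\]
Let $\cL$ be its generator, $R_s=\int_0^\infty e^{-st}P_t\,dt$ and $R=R_\alpha$.
For linear $v$ we have $\cL v=Qv$ and $Rv=(\alpha-Q)^{-1}v$.

The first auxiliary result solves the double obstacle problem.

\begin{proposition}\label{pr:obstacle}
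For each vector $g$ there is a unique continuous function $F$ on $\cP$ with
$0\le F\le w$ and the following property. For every $p\in\cP$ there is a bounded
progressively measurable process $\eta$ such that
\begin{gather}
e^{-\alpha t}F(\Pi_t)+\int_0^te^{-\alpha s}\bigl(g(\Pi_s)+\eta_s\bigr)ds
\quad\text{is a $\PP_p$-martingale},\label{mart}\\
\eta_t\le0\ \text{ if }F(\Pi_t)>0,\qquad
\eta_t\ge0\ \text{ if }F(\Pi_t)<w(\Pi_t).\label{signs}
\end{gather}
The function $F$ is nondecreasing in $g$. Moreover, $\sup|F-F^r|=O(1/r)$ as
$r\to\infty$, where $F^r$ is the unique continuous solution of
\begin{equation}\label{scheme}
F^r=\Bigl(\frac{g}{\alpha+r}+rR_{\alpha+r}F^r\Bigr)_+\wedge w .
\end{equation}
\end{proposition}

The second one explains the role of the vectors $n^\pm$.

\begin{proposition}\label{pr:cone}
Let $n\ge0$, $n\ne0$ and $n\preceq Qn$. Let $\cK$ be the set of continuous
functions $G\ge0$ on $\cP$ such that $G/n$ is nondecreasing on $\cPo$. Then
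$P_t$ and $R_s$ map $\cK$ into itself for all $t,s>0$.
\end{proposition}

Let $F_k$ be the function of Proposition~\ref{pr:obstacle} for $g=g_k^-$. Define
the switching sets and the two barriers
\begin{gather*}
S_k^-=\{F_k=0\},\qquad S_k^+=\{F_k=w\},\\
\ul a(p)=\#\{k:p\in S_k^+\},\qquad \ol a(p)=\#\{k:p\notin S_k^-\}.
\end{gather*}

\begin{theorem}\label{th:1}
Assume \textup{(H)}.

\textup{(i)} For all $p$ and $a$ the following control $A^*$ with $A^*_{0-}=a$ is
optimal. It stays constant as long as it belongs to
$[\ul a(\Pi_t),\ol a(\Pi_t)]$, and otherwise jumps to the nearest point of this
interval:
\[
A_t^*=\bigl(A^*_{t-}\vee\ul a(\Pi_t)\bigr)\wedge\ol a(\Pi_t).
\]
Furthermore, $F_k=V(\cdot,k-1)+c^--V(\cdot,k)$.

\textup{(ii)} The sets $S_k^-\cap\cPo$ are decreasing and the sets
$S_k^+\cap\cPo$ are increasing, so that $\ul a$ and $\ol a$ are nondecreasing on
$\cPo$. Also, $g_k^\pm\le0$ on $S_k^\pm$.

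\textup{(iii)} Never switching is optimal for all $p$ and $a$ if and only if all
the vectors $(\alpha-Q)^{-1}g_k^\pm$ are nonnegative.
\end{theorem}

Now consider the Brownian case. Identify $\cPo$ with $\bbR^N$ by means of the
coordinates
\[
y_i(p)=\frac{\log(p_i/p_{i-1})}{h_i-h_{i-1}},\qquad i=1,\dots,N.
\]
The order $\preceq$ becomes the coordinatewise order. Put $\one=(1,\dots,1)$. A
closed decreasing set $T$ other than $\emptyset$ and $\bbR^N$ equals
$\{\chi\le0\}$, where $\chi(y)=\min\{s:y-s\one\in T\}$. This function is finite,
and
\begin{equation}\label{chi}
\chi\text{ is nondecreasing},\qquad\chi(y+s\one)=\chi(y)+s .
\end{equation}
Hence $\chi$ is $1$-Lipschitz in the maximum norm, and $\partial T=\{\chi=0\}$ is
a Lipschitz graph in the direction $\one$. Similarly, a nontrivial closed
increasing set equals $\{\chi\ge0\}$ with $\chi$ as in \eqref{chi}. Boundaries
and interiors are taken in $\bbR^N$.

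Fix $k$. Call a pair $(T^-,T^+)$ of disjoint closed subsets of $\bbR^N$
\emph{admissible} if $T^-$ is decreasing, $T^+$ is increasing, and
$g_k^\pm\le0$ on $T^\pm$. For such a pair and $p\in\cPo$ let
\[
U^\pm(p)=\E_p\int_0^\infty e^{-\alpha t}\bigl[g_k^\pm(\Pi_t)I(\Pi_t\notin T^\pm)
+g_k^\mp(\Pi_t)I(\Pi_t\in T^\mp)\bigr]dt .
\]
Note that $U^-+U^+=w$, because $g_k^-+g_k^+=(\alpha-Q)w$.

\begin{theorem}\label{th:2}
Assume \textup{(H)} and consider the Brownian case.

\textup{(i)} For each $k$ the pair $T^\pm=S_k^\pm\cap\cPo$ is admissible and
satisfies
\begin{gather}
U^-=0\ \text{ on }\partial T^-,\qquad U^+=0\ \text{ on }\partial T^+,\label{IE}\\
\limsup_{p\to e_0}U^-(p)\ge0,\qquad\limsup_{p\to e_N}U^+(p)\ge0.\label{ends}
\end{gather}
For this pair $U^-=F_k$, and smooth fit holds in the form
$U^\pm=O(\operatorname{dist}(\cdot,T^\pm)^2)$, uniformly on compact subsets of
$\bbR^N$. For $p\in\cPo$,
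\begin{equation}\label{value}
V(p,a)=R\Bigl(\ell_a+\sum_{k\le a}g_k^-I_{S_k^-}
+\sum_{k>a}g_k^+I_{S_k^+}\Bigr)(p).
\end{equation}

\textup{(ii)} If neither $g_k^-$ nor $g_k^+$ is the zero vector, then no other
admissible pair satisfies \eqref{IE}--\eqref{ends}.
\end{theorem}

\begin{remark}
Each inequality in \eqref{ends} matters only when the corresponding set is
empty. Indeed, we shall see that \eqref{IE} gives $U^-=0$ on $T^-$, and $e_0$ is a
limit point of any nonempty decreasing set. In part~(ii), neither smooth fit nor
the inequalities $U^\pm\ge0$ are assumed. They are consequences of the system.
\end{remark}

\begin{remark}\label{rem:sym}
The function $w-F_k$ satisfies \eqref{mart}--\eqref{signs} with $g_k^+$ and
$-\eta$, so it is the function of Proposition~\ref{pr:obstacle} for $g=g_k^+$.
Reversing the order of the states, and changing the signs of $h$ and $Y$,
therefore interchanges the roles of the superscripts $+$ and $-$. For fixed $k$
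it is enough to prove statements for one of them.
\end{remark}

\subsection{Two states}
Let $N=M=1$, drop the index $k$, and identify $p$ with $x=p_1\in[0,1]$. In the
Brownian case let $\varphi$ and $\psi$ be the decreasing and the increasing
positive fundamental solutions of
\[
\tfrac12(h_1-h_0)^2x^2(1-x)^2u''+\bigl(\lambda^+(1-x)-\lambda^-x\bigr)u'=\alpha u .
\]
Thus, if $\tau$ is the hitting time of $z\in(0,1)$, then $\E_xe^{-\alpha\tau}$
equals $\varphi(x)/\varphi(z)$ for $x\ge z$ and $\psi(x)/\psi(z)$ for $x\le z$
\cite[Section~II.1.10]{BS}. Since $\Pi$ does not reach the endpoints,
$\varphi(0+)=\psi(1-)=\infty$. Introduce the affine functions
$G^\pm=(\alpha-Q)^{-1}g^\pm$ and the nonnegative numbers
\[
k^-=\sup_{(0,1)}(-G^-/\varphi),\qquad k^+=\sup_{(0,1)}(-G^+/\psi).
\]
(These may be infinite only if $\lambda^-=0$ or $\lambda^+=0$, respectively, and
they are finite under the assumptions below.)

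\begin{corollary}\label{cor}
Assume \textup{(B)} with $N=M=1$ and $f(0)<0<f(1)$.

\textup{(i)} For any noise of the form \eqref{density} there are
$0\le x^-<x^+\le1$ such that $S^-\cap(0,1)=(0,x^-]$ and $S^+\cap(0,1)=[x^+,1)$.

\textup{(ii)} In the Brownian case,
\[
x^->0\iff G^-(0)<k^+\psi(0+),\qquad x^+<1\iff G^+(1)<k^-\varphi(1-).
\]
If only the first condition holds, $x^-$ is the unique maximiser of
$-G^-/\varphi$. If only the second holds, $x^+$ is the unique maximiser of
$-G^+/\psi$. If both hold, $(x^-,x^+)$ is the only pair with $0<x^-<x^+<1$ and
$g^\pm(x^\pm)\le0$ for which some function $G^-+K^-\varphi-K^+\psi$, with
constants $K^\pm$, is tangent to $0$ at $x^-$ and to $w$ at $x^+$.
\end{corollary}

The setting of \cite{MUZ} is $\lambda^\pm=\lambda$, $h_1=-h_0=\mu$,
$\ell_a(i)=I(i\ne a)$, $c^-(x)=c_1+c_2x$ and $c^+(x)=c^-(1-x)$. There the minima
of $G^-$ and $G^+$ are
\[
G^-(0)=G^+(1)=c_1-(2\lambda+\alpha)^{-1}.
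\]
If this number is nonnegative, Theorem~\ref{th:1}(iii) says that one should
never switch. Otherwise both thresholds are interior, $x^\pm=(1\pm B)/2$ by
symmetry, and the tangency conditions are the pasting conditions of
\cite[Theorem~1]{MUZ}.

\subsection{Numerical solution}
Equation \eqref{scheme} gives an approximation scheme for any of the noises
considered. Its right-hand side is a contraction in the supremum norm with
factor $r/(\alpha+r)$. After $j$ iterations started from zero, with $g=g_k^-$,
the distance to $F_k$ is therefore at most
\[
O(1/r)+\Bigl(\frac r{\alpha+r}\Bigr)^j\max_iw_i .
\]
One iteration requires only the law of the filter at an independent exponential
time. In the Brownian case, Theorem~\ref{th:2} offers another route, in which the
only unknowns are the surfaces.

\section{Proofs}\label{sec:proofs}
The letter $C$ stands for finite constants that may change from line to line.
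Discounted terms are taken to be zero at infinite stopping times.

\subsection{Proofs of the auxiliary results}
\begin{proof}[Proof of Proposition~\ref{pr:obstacle}]
The right-hand side of \eqref{scheme} is an order-preserving contraction of
$C(\cP)$ and is nondecreasing in $g$. Hence $F^r$ exists, is unique, and is
nondecreasing in $g$. Put
\[
u^r=\frac g{\alpha+r}+rR_{\alpha+r}F^r,\qquad\eta^r=r(F^r-u^r).
\]
Then $u^r$ lies in the domain of $\cL$ and
\begin{equation}\label{pen}
(\alpha-\cL)u^r=g+\eta^r-\frac{Qg}{\alpha+r}.
\end{equation}
From $0\le F^r\le w$ and $rR_{\alpha+r}w=w-R_{\alpha+r}(\alpha-Q)w$ we get
$-C/r\le u^r\le w+C/r$. Thus $|\eta^r|\le C$. Moreover, $\eta^r>0$ only where
$u^r<0$, and $\eta^r<0$ only where $u^r>w$.

Consider a maximum point of $u^r-u^s$. At this point $\cL(u^r-u^s)\le0$. If
$\eta^r\le\eta^s$ there, \eqref{pen} gives $u^r-u^s\le C/r+C/s$. If not, then
$\eta^r>0$ or $\eta^s<0$, so $u^r<0$ or $u^s>w$, and the same bound follows from
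the previous paragraph. Therefore $u^r$ and $F^r$ converge uniformly, at rate
$1/r$, to a continuous $F$ with $0\le F\le w$.

Fix $p$. Along a subsequence, $\eta^r(\Pi_t)$ converges weakly in
$L^2(e^{-\alpha t}dt\otimes\PP_p)$ to a bounded progressively measurable $\eta$.
Passing to the limit in Dynkin's formula for $u^r$ gives \eqref{mart}. Where
$F>0$ we have $\eta^r\le0$ for all large $r$, and where $F<w$ we have
$\eta^r\ge0$ for all large $r$. This gives \eqref{signs} after a change of $\eta$
on a null set.

Finally, let $(\tilde F,\tilde\eta)$ be another solution and
$\tau=\inf\{t:F(\Pi_t)\le\tilde F(\Pi_t)\}$. Before $\tau$ we have $F>0$ and
$\tilde F<w$ at $\Pi_t$, so $\eta_t\le0\le\tilde\eta_t$. Hence
\begin{equation}\label{compare}
(F-\tilde F)(p)=\E_p\Bigl[e^{-\alpha\tau}(F-\tilde F)(\Pi_\tau)
+\int_0^\tau e^{-\alpha t}(\eta_t-\tilde\eta_t)\,dt\Bigr]\le0 .
\end{equation}
Interchanging the two solutions proves uniqueness.
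\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cone}]
Put $\Gamma(z)=\operatorname{diag}(e^{h_iz-\kappa_i\delta})$. By formula
\eqref{trotter} of the appendix, it suffices to show that, for $G\in\cK$ and
$\delta>0$, the functions $G(pe^{\delta Q})$ and $\E^0G(p\Gamma(Y_\delta))$ belong
to $\cK$. Both are continuous and nonnegative.

Let $P=\mathrm{Id}+sQ$ with $s>0$ and $s\max_i|\lambda_{ii}|\le1/2$. All
$2\times2$ minors of $P$ are nonnegative. Indeed, as $P$ is tridiagonal, only the
minors $P_{ii}P_{i+1,i+1}-P_{i,i+1}P_{i+1,i}$ can have a nonzero second product,
and they are at least $1/4-1/4$. By the Binet--Cauchy identity, $p\preceq q$
implies $pP\preceq qP$. Consequently
\[
\frac{G(pP)}{n(p)}=\frac Gn(pP)\cdot\Bigl(1+s\,\frac{(Qn)(p)}{n(p)}\Bigr)
\]
is a product of two nonnegative nondecreasing functions. Since
$e^{\delta Q}=\lim_j(\mathrm{Id}+\delta Q/j)^j$, the first function lies in $\cK$.

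For the second, let $\nu_i(dz)=e^{h_iz-\kappa_i\delta}\,\PP^0(Y_\delta\in dz)$.
Then
\[
\frac{\E^0G(p\Gamma(Y_\delta))}{n(p)}=\int\frac Gn\bigl(p\Gamma(z)\bigr)\,\nu_p(dz),
\qquad\nu_p=\sum_i\frac{n_ip_i}{n(p)}\,\nu_i .
\]
The integrand is nondecreasing in both $p$ and $z$. The probability measures
$\nu_i$ increase stochastically with $i$, and the mixing weights increase
stochastically with $p$, since both families have monotone likelihood ratios. So
$\nu_p$ increases stochastically with $p$, and the integral is nondecreasing.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1}}
\step We first check that $A^*$ is a control. By (H) and
Proposition~\ref{pr:obstacle}, $F_1\ge\dots\ge F_M$. Hence $p\in S_k^+$ exactly
when $k\le\ul a(p)$, and $p\in S_k^-$ exactly when $k>\ol a(p)$. In particular
$\ul a\le\ol a$, and $A^*$ leaves a value $a$ when $\Pi$ enters the closed set
$S_a^-\cup S_{a+1}^+$ (with $S_0^-=S_{M+1}^+=\emptyset$).

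The process $B^{*k}=I(A^*\ge k)$ equals $0$ while $\Pi\in S_k^-$ and $1$ while
$\Pi\in S_k^+$. It jumps down only in $S_k^-$ and up only in $S_k^+$. These two
compact sets are disjoint and $\Pi$ is c\`adl\`ag, so the jump times cannot
accumulate.

\step As $\Pi$ is the optional projection of $e_\theta$, we may replace
$\theta_t$ by $\Pi_t$ in \eqref{J}. For any control $A$, with $B^k=I(A\ge k)$,
this gives $J(p,A)=R\ell_0(p)+\sum_kJ_k(B^k)$, where
\begin{multline*}
J_k(B)=\E_p\Bigl[-\int_0^\infty e^{-\alpha t}B_tf_k(\Pi_t)\,dt\\
+\sum_{t\ge0}e^{-\alpha t}\bigl(c^+(\Pi_t)(\Delta B_t)_+
+c^-(\Pi_t)(\Delta B_t)_-\bigr)\Bigr].
\end{multline*}
Fix $k$, let $\eta^k$ be the process associated with $F_k$, and put $D=F_k-c^-$.
Then
\begin{equation}\label{Dmart}
e^{-\alpha t}D(\Pi_t)+\int_0^te^{-\alpha s}\bigl(f_k(\Pi_s)+\eta^k_s\bigr)ds
\end{equation}
is a bounded martingale. For a $\{0,1\}$-valued control $B$, the switching cost
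at time $t$ equals $D(\Pi_t)\Delta B_t+\xi_t(B)$, where
\[
\xi_t(B)=(w-F_k)(\Pi_t)(\Delta B_t)_++F_k(\Pi_t)(\Delta B_t)_-\ge0 .
\]
By step~1, $\xi(B^{*k})=0$.

Suppose $B_{0-}=B^{*k}_{0-}$. Put $b=B-B^{*k}$, and let $\sigma_j$ be the $j$th
time at which $B$ or $B^{*k}$ jumps. Apply optional stopping to \eqref{Dmart}
between consecutive jump times and sum by parts. This yields
\begin{multline*}
\E_p\Bigl[\sum_{t\le\sigma_j}e^{-\alpha t}D(\Pi_t)\Delta b_t
-\int_0^{\sigma_j}e^{-\alpha t}b_t\bigl(f_k(\Pi_t)+\eta_t^k\bigr)dt\Bigr]\\
=\E_p\bigl[e^{-\alpha\sigma_j}D(\Pi_{\sigma_j})b_{\sigma_j}\bigr].
\end{multline*}
The right-hand side tends to zero. Compare the costs of $B$ and $B^{*k}$ on
$[0,\sigma_j]$ by means of this identity and let $j\to\infty$, using monotone
convergence for the switching costs and for $\xi$. We obtain
\begin{equation}\label{regret}
J_k(B)=J_k(B^{*k})+\E_p\Bigl[\int_0^\infty e^{-\alpha t}b_t\eta_t^k\,dt
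+\sum_{t\ge0}e^{-\alpha t}\xi_t(B)\Bigr].
\end{equation}
By \eqref{signs} and step~1, $\eta^k_t>0$ forces $B_t^{*k}=0$, and $\eta_t^k<0$
forces $B_t^{*k}=1$. So $b\eta^k\ge0$ and $J_k(B)\ge J_k(B^{*k})$. Summing over
$k$ proves that $A^*$ is optimal.

Taking $B$ constant in \eqref{regret} gives
\begin{equation}\label{Veta}
V(p,a)=R\ell_a(p)-\E_p\int_0^\infty e^{-\alpha t}
\Bigl(\sum_{k\le a}(\eta_t^k)_++\sum_{k>a}(\eta_t^k)_-\Bigr)dt .
\end{equation}
Together with \eqref{Dmart}, this shows that $V(p,k-1)-V(p,k)=D(p)$. Part~(i) is
proved.

\step Apply Proposition~\ref{pr:cone} with $n=n^-$. By (H) and \eqref{BC}, both
$g_k^-/n$ and $w/n$ are nondecreasing. Hence the right-hand side of
\eqref{scheme}, with $g=g_k^-$, maps the closed cone $\cK$ into itself. It follows
that $F^r\in\cK$, and then $F_k\in\cK$. Thus $S_k^-\cap\cPo$ is the zero set of a
nonnegative nondecreasing function, so it is decreasing.

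Suppose that $F_k(p)=0$ and $g_k^-(p)>0$. Let $\tau>0$ be the exit time from a
neighbourhood of $p$ on which $F_k<w$ and $g_k^->0$. Then
\eqref{mart}--\eqref{signs} give
$F_k(p)\ge\E_p\int_0^\tau e^{-\alpha t}g_k^-(\Pi_t)\,dt>0$, a contradiction. In
view of Remark~\ref{rem:sym}, this proves~(ii).

\step If all $Rg_k^\pm$ are nonnegative, then $0\le Rg_k^-\le w$. So $F_k=Rg_k^-$
with $\eta^k=0$, and \eqref{Veta} gives $V(\cdot,a)=R\ell_a$, which is the cost of
never switching. Conversely,
\[
Rg_k^-=c^-+R\ell_{k-1}-R\ell_k,\qquad Rg_k^+=c^++R\ell_k-R\ell_{k-1}.
\]
If the $i$th entry of one of these vectors is negative, then for $p=e_i$ and the
corresponding $a$ a single switch at time zero is strictly better than none.
\qed

\subsection{Proof of Theorem~\ref{th:2}}
Fix $k$ and omit it from the notation. We use three facts from the appendix.

First, for $p\in\cPo$ the process $\Pi$ is continuous and stays in $\cPo$. It has
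bounded drift and diffusion coefficients, and $y_t=y(\Pi_t)$ satisfies
\begin{equation}\label{ysde}
dy_t=\beta(y_t)\,dt+\one\,dX_t,\qquad dX_t=h(\Pi_t)\,dt+d\ol W_t .
\end{equation}
Here $\ol W$ is a $\PP_p$-Brownian motion and
\[
\beta_i=\frac1{h_i-h_{i-1}}\Bigl(\frac{(pQ)_i}{p_i}-\frac{(pQ)_{i-1}}{p_{i-1}}\Bigr)
-\frac{h_i+h_{i-1}}2 .
\]
Because $Q$ is tridiagonal, $\partial\beta_i/\partial y_j\ge0$ for $j\ne i$.

Second, let $\Lambda(p)=1-\sum_i\log p_i$. For every $\chi$ satisfying
\eqref{chi},
\begin{gather}
\E_p\int_0^\infty e^{-\alpha t}I(|\chi(y_t)|\le\eps)\,dt\le C\eps\Lambda(p),
\label{occ}\\
\E_p\sup_{t\ge0}e^{-\alpha t/2}\Lambda(\Pi_t)<\infty.\label{lyap}
\end{gather}

Third, let $\cE$ be a positive martingale with $\cE_0=1$ under some measure
$\PP$, such that $X$ is a Brownian motion on $[0,t]$ under $\cE_t\cdot\PP$ for
every $t$. If $\rho_t=\cE_t\,qZ_t$ with $q$ a positive vector, and $\gamma$ is
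bounded and Borel on $\cPo$, then
\begin{equation}\label{gauge}
e^{-\alpha t}R\gamma(\rho_t)+\int_0^te^{-\alpha s}\gamma(\rho_s)\,ds
\quad\text{is a $\PP$-martingale.}
\end{equation}

\step \emph{The switching sets solve the system.} They form an admissible pair by
Theorem~\ref{th:1}(ii). Let $p\in\cPo$. Outside $S^-\cup S^+$ we have $\eta=0$. On
time intervals that $\Pi$ spends in the interior of $S^-$, the continuous
martingale \eqref{mart} has finite variation and is therefore constant. So
$\eta=-g^-(\Pi)$ almost everywhere on these intervals. The same argument for
$w-F$ gives $\eta=g^+(\Pi)$ in the interior of $S^+$. By \eqref{occ}, the time
spent on the boundaries is zero. Hence, almost everywhere,
\[
\eta_t=(g^+I_{S^+}-g^-I_{S^-})(\Pi_t).
\]
Now \eqref{mart} gives $U^-=F$, so $U^+=w-F$, and \eqref{IE}--\eqref{ends} follow.
Formula \eqref{Veta} becomes \eqref{value}. The smooth fit estimate is proved in
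the next step.

\step\label{st:local} \emph{Local estimates.} From now on $(T^-,T^+)$ is any
admissible pair satisfying \eqref{IE}--\eqref{ends}. Write $U=U^-=R\gamma$, where
$\gamma$ equals $0$ on $T^-$, $(\alpha-Q)w$ on $T^+$, and $g^-$ elsewhere.

Let $p\in\cPo$, and let the vector $q$ satisfy $e^{-\eps}p\le q\le e^\eps p$
coordinatewise, where $\eps\le1$. Put $\rho_t=qZ_t/\|pZ_t\|$, so that
\eqref{gauge} holds under $\PP_p$. As $Z_t$ has nonnegative entries,
\begin{equation}\label{close}
e^{-\eps}\Pi_t\le\rho_t\le e^\eps\Pi_t\qquad\text{for all }t.
\end{equation}
Thus $|\gamma(\rho_t)-\gamma(\Pi_t)|\le C\eps$, unless $|\chi(y_t)|\le C\eps$ for
the function $\chi$ describing one of the sets $T^\pm$. By \eqref{occ},
\begin{equation}\label{loclip}
|U(q)-U(p)|\le C\eps\Lambda(p).
\end{equation}
In particular $U$ is locally Lipschitz. Starting $\Pi$ in $T^\pm$ and stopping it
on $\partial T^\pm$, we deduce from \eqref{IE} that $U=0$ on $T^-$ and $U=w$ on
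$T^+$.

Let $y_0\in\partial T^-$ range over a compact set, and let $0<s\le1/2$. Put
$\tau=t_0\wedge\inf\{t:|\ol W_t|=s\}$. Here $t_0>0$, independent of $s$, is so
small that $y_t$ stays within distance $1$ of $y_0$ up to time $\tau$. Then
\[
\E\tau\le s^2,\qquad\PP(\tau=t_0)\le s^2/t_0,\qquad
y_\tau=y_0+\ol W_\tau\one+O(\tau).
\]
Regard $U|_{\cPo}$ as a function of $y$. Optional stopping and \eqref{loclip} give
\[
0=U(y_0)=\E U(y_\tau)+O(s^2)
=\tfrac12U(y_0+s\one)+\tfrac12U(y_0-s\one)+O(s^2).
\]
Since $y_0-s\one\in T^-$, we conclude that $U(y_0+s\one)=O(s^2)$. Every
$y\notin T^-$ near $T^-$ has the form $y_0+s\one$, with $s=\chi(y)$ not exceeding
its distance to $T^-$. By this and the symmetric argument, uniformly on compact
sets,
\begin{equation}\label{quad}
U=O\bigl(\operatorname{dist}(\cdot,T^-)^2\bigr),\qquad
U-w=O\bigl(\operatorname{dist}(\cdot,T^+)^2\bigr).
\end{equation}
This completes the proof of~(i).

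\step\label{st:lip} \emph{The function $U$ is globally Lipschitz for
$\|\cdot\|$.} Keep $p,q,\rho$ from step~\ref{st:local}, and let $\tau$ be the
first time at which $\Pi$ or $\rho$ lies in $T^-\cup T^+$. By \eqref{gauge},
\[
U(q)-U(p)=\E_p\Bigl[\int_0^\tau e^{-\alpha t}g^-(\rho_t-\Pi_t)\,dt
+e^{-\alpha\tau}v(\rho_\tau-\Pi_\tau)+e^{-\alpha\tau}\omega\Bigr].
\]
Here $v=0$ if $T^-$ is reached at time $\tau$, $v=w$ otherwise, and
$\omega=(U-v)(\rho_\tau)-(U-v)(\Pi_\tau)$. The process $\|\rho_t-\Pi_t\|$ is
dominated by the $\PP_p$-martingale
$\sum_i|q_i-p_i|\,\|e_iZ_t\|/\|pZ_t\|$, which starts from $\|q-p\|$. So the first
two terms contribute at most $C\|q-p\|$, with $C$ independent of $p$.

By \eqref{close} and \eqref{loclip}, $|\omega|\le C\eps\Lambda(\Pi_\tau)$. By
\eqref{quad}, $\omega=O(\eps^2)$ uniformly for $\Pi_\tau$ in a compact subset of
$\cPo$. Each path of $\Pi$ stays in such a subset on bounded time intervals. Hence
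\eqref{lyap} and dominated convergence give
$\E_pe^{-\alpha\tau}|\omega|=o(\eps)$. For fixed $p$ we may take
$\eps=O(\|q-p\|)$, and so
\[
\limsup_{q\to p}\frac{|U(q)-U(p)|}{\|q-p\|}\le C .
\]
By homogeneity this holds throughout the open positive orthant, which is convex.
Thus $U$ is Lipschitz there. It extends continuously to $\cP$, and $U(e_0)\ge0$ by
\eqref{ends}.

\step\label{st:coupling} \emph{A coupling.} Write $n=n^-$ and
$m(p)=\sum_in_ih_ip_i/n(p)$. As a function of $y$, $m$ is smooth, bounded,
Lipschitz and nondecreasing. Let $p\in\cPo$, and let $q$ be a positive vector with
$p\preceq q$ and $n(q)=n(p)$. On a space carrying a Brownian motion $W$, let
$\rho$ and $\rho'$ now denote the solutions of
\[
d\rho_t(i)=(\rho_tQ)_i\,dt+\bigl(h_i-m(\rho_t)\bigr)\rho_t(i)\,dW_t
\]
started from $p$ and $q$. The coefficients are locally Lipschitz in the open
orthant and have linear growth. Also, $\log\rho_t(i)$ has a drift bounded below
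and a bounded diffusion coefficient. So the solutions exist for all times, stay
positive, and have integrable suprema on bounded time intervals.

Put $X=W+\int m(\rho)\,dt$, and let $\cE$ be the stochastic exponential of
$-\int m(\rho)\,dW$. It\^o's formula and \eqref{zakai} show that
$\rho_t=\cE_t\,pZ_t$. By Girsanov's theorem \eqref{gauge} applies to $\rho$, and
likewise to $\rho'$.

Both $y(\rho_t)-W_t\one$ and $y(\rho_t')-W_t\one$ solve
$\dot z=(\beta+m\one)(z+W_t\one)$. An ODE whose Jacobian has nonnegative
off-diagonal entries preserves the coordinatewise order (the Kamke--M\"uller
theorem, see \cite[Section~3.1]{Smith}). Therefore $\rho_t\preceq\rho_t'$ for all
$t$. The choice of $m$ gives $dn(\rho_t)=(Qn)(\rho_t)\,dt$. Since $n\preceq Qn$,
the process $\zeta_t=n(\rho_t)/n(\rho_t')$ is nonincreasing, with $\zeta_0=1$. Put
$\bar\rho=\zeta\rho'$. Then
\begin{equation}\label{order}
v(\bar\rho_t-\rho_t)\ge0\quad\text{for every linear $v$ with $v/n$ nondecreasing.}
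\end{equation}

We need two bounds on $\bar\rho-\rho$. Let
$\eps_t=\sum_i(h_i-h_{i-1})(y_i(\rho_t')-y_i(\rho_t))$ and $\eps=\eps_0$. The sum
$\sum_i(h_i-h_{i-1})\beta_i$ telescopes to
\[
\lambda_{N-1,N}\,p_{N-1}/p_N-\lambda_{10}\,p_1/p_0+\text{const},
\]
which is nonincreasing in $y$. As $m$ is Lipschitz, $\dot\eps_t\le C\eps_t$. The
ratios $\bar\rho_t(i)/\rho_t(i)$ increase in $i$ by the total factor $e^{\eps_t}$,
and $n(\bar\rho_t)=n(\rho_t)$. Hence
\begin{equation}\label{pathwise}
e^{-\eps_t}\rho_t\le\bar\rho_t\le e^{\eps_t}\rho_t,\qquad\eps_t\le e^{Ct}\eps .
\end{equation}

Next, $n\preceq w$ and $w>0$ imply that $n_0>0$ and that the zeros of $n$ form a
final segment. Define vectors $u^j$ by $u^j_i=n_iI(i\ge j)$ if $n_j>0$, and
$u^j_i=I(i=j)$ if $n_j=0$. They are nonnegative, form a basis, and satisfy
$n\preceq u^j$. With $u=\sum_ju^j$, \eqref{order} and $\zeta\le1$ give
\[
\|\bar\rho_t-\rho_t\|\le Cu(\bar\rho_t-\rho_t)\le Cu(\rho_t'-\rho_t).
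\]
Since $\E(\rho'_t-\rho_t)=(q-p)e^{tQ}$, for $\eps\le1$ we obtain
\begin{equation}\label{mean}
\E\|\bar\rho_t-\rho_t\|\le C\eps\qquad\text{with $C$ independent of $t$.}
\end{equation}

\step\label{st:mono} \emph{Monotonicity.} The vector $Rw$ is positive, and
$(Rw)/n$ is nondecreasing by Proposition~\ref{pr:cone}. Let $c\ge0$ be the
smallest number such that
\[
H:=U+cRw=R(\gamma+cw)\ge0 .
\]
We claim that $H/n$ is nondecreasing. Since $H\ge0$ and $\zeta$ is nonincreasing,
\eqref{gauge} for $\rho'$ and the product rule show that
\[
e^{-\alpha t}H(\bar\rho_t)+\int_0^te^{-\alpha s}(\gamma+cw)(\bar\rho_s)\,ds
\]
is a supermartingale. The same expression with $\rho$ is a martingale. Let $\tau$
be the first time at which $\rho$ or $\bar\rho$ lies in $T^-\cup T^+$, and let
$\sigma=\tau\wedge t_1$ for a fixed $t_1$. Before $\tau$ the difference of the two
integrands is $e^{-\alpha s}(g^-+cw)(\bar\rho_s-\rho_s)$, which is nonnegative by
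\eqref{order}. Hence
\[
H(q)-H(p)\ge\E\,e^{-\alpha\sigma}\bigl(H(\bar\rho_\sigma)-H(\rho_\sigma)\bigr).
\]
By step~\ref{st:lip} and \eqref{mean}, the event $\{\tau>t_1\}$ contributes at
least $-Ce^{-\alpha t_1}\eps$.

On $\{\tau\le t_1\}$ choose $v\in\{0,w\}$ as in step~\ref{st:lip}, and write
$H=(v+cRw)+(U-v)$. The first summand makes a nonnegative contribution, by
\eqref{order}. By step~\ref{st:lip} and \eqref{pathwise}, the increment of the
second is at most $C(t_1)\eps\sup_{t\le t_1}\|\rho_t\|$ in absolute value. By
\eqref{quad} it is $O(\eps^2)$ for each path of $\rho$, which does not depend on
$q$. So its expectation is $o(\eps)$. Letting first $\eps\to0$ and then
$t_1\to\infty$, we find
\[
\liminf_{\eps\to0}\frac{H(q)-H(p)}{\eps}\ge0 .
\]
As $n(q)=n(p)$, the continuous function $H/n$ has a nonnegative lower right
derivative at every point of $\bbR^N$ in every nonnegative direction. The claim
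follows.

\step \emph{The inequalities $0\le U\le w$.} Suppose $c>0$. Then $H(p^*)=0$ for
some $p^*\in\cP$. The point with coordinates $s\one$ tends to $e_0$ as
$s\to-\infty$, and is eventually below any given point. So step~\ref{st:mono}
gives
\[
H\ge\frac{H(e_0)}{n_0}\,n\quad\text{on }\cP,\qquad H(e_0)\ge c\,Rw(e_0)>0 .
\]
Therefore $n(p^*)=0$. The relation $n\preceq g^-$ implies $g^-(j)\ge0$ whenever
$n_j=0$, so $g^-(p^*)\ge0$. Also $U(p^*)<0$. Choose a neighbourhood of $p^*$ in
$\cP$ on which $U<0$ and $g^-+cw\ge\delta>0$. It does not meet $T^\pm$. If
$\sigma$ is the exit time from it, then for $p\in\cPo$
\[
H(p)\ge\delta\,\E_p\int_0^\sigma e^{-\alpha t}dt .
\]
Since $\Pi$ has bounded coefficients, the right-hand side stays away from zero as
$p\to p^*$. This contradicts $H(p^*)=0$. Thus $c=0$, that is, $U^-\ge0$. By
symmetry $U^+\ge0$, that is, $U\le w$.

\step \emph{Conclusion.} For $p\in\cPo$, the function $U$ and the process
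$(g^+I_{T^+}-g^-I_{T^-})(\Pi)$ satisfy \eqref{mart}--\eqref{signs}, by
admissibility. As $\Pi$ stays in $\cPo$, the comparison \eqref{compare} applies
and gives $U=F$ on $\cPo$. In particular $T^\pm\subset S^\pm$.

On the open set $(\operatorname{int}S^-)\setminus T^-$ we have $U=0$ and
$\gamma=g^-$. Stopping $\Pi$ on exit from small balls shows that $g^-=0$ there. A
nonzero linear function cannot vanish on a nonempty open subset of $\cPo$, so
this set is empty. A closed decreasing subset of $\bbR^N$ is the closure of its
interior. Hence $T^-=S^-\cap\cPo$, and by symmetry $T^+=S^+\cap\cPo$. \qed

\subsection{Proof of Corollary~\ref{cor}}
\step The assumptions give $g^-(1)>0$ and $g^+(0)>0$. So the disjoint closed sets
$S^-$ and $S^+$ do not contain $1$ and $0$, respectively, and (i) follows from
Theorem~\ref{th:1}(ii).

Consider the Brownian case. If $\lambda^-=0$, then $G^-(1)=g^-(1)/\alpha>0$. If
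$\lambda^->0$, the drift is negative and bounded away from zero near $1$, so
$\varphi(1-)>0$. In both cases $k^-$ is finite, and so is $k^+$ by symmetry. Put
$u^\pm=R(-g^\pm I_{S^\pm})\ge0$. By Theorem~\ref{th:2}, $F=G^-+u^--u^+$ on
$(0,1)$. By the strong Markov property, $u^-=K^-\varphi$ to the right of $x^-$ and
$u^+=K^+\psi$ to the left of $x^+$, for some constants $K^\pm\ge0$.

\step Suppose $x^+=1$, so that $u^+=0$. If $x^-=0$, then $G^-=F\ge0$ and
$k^-=K^-=0$. If $x^->0$, then $g^-<0$ on $(0,x^-)$. For $x<x^-$, starting $\Pi$ at
$x^-$ and stopping it at $x$ gives $u^-(x^-)>u^-(x)\varphi(x^-)/\varphi(x)$. This
means $-G^-(x)<K^-\varphi(x)$. The same strict inequality holds for $x>x^-$, where
$F>0$, and equality holds at $x^-$. So again $K^-=k^-$, and $x^-$ is the unique
maximiser of $-G^-/\varphi$. In both cases $0\le w-F=G^+-k^-\varphi$ near $1$,
whence $G^+(1)\ge k^-\varphi(1-)$.

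Suppose $x^+<1$. Then $g^+(1)<0$. Let $x\in[x^+,1)$, and let $\tau$ be the hitting
time of $x^-$, which is infinite if $x^-=0$. If $x^->0$, then $u^--u^+=-G^-$ at
$x^-$. Therefore
\[
G^+(x)=(u^--u^+)(x)\le k^-\varphi(x)
+\E_x\int_0^\tau e^{-\alpha t}(g^+I_{S^+})(\Pi_t)\,dt .
\]
As $\Pi$ has bounded coefficients, the last term stays below a negative constant
as $x\to1$. So $G^+(1)<k^-\varphi(1-)$. This proves the criterion for $x^+<1$. The
statements with the signs interchanged follow by symmetry.

\step If both thresholds are interior, tangency follows from the smooth fit in
Theorem~\ref{th:2}(i). Conversely, take any pair $(x^-,x^+)$ with the stated
properties. The sets $(0,x^-]$ and $[x^+,1)$ are admissible. Paste the function
$G^-+K^-\varphi-K^+\psi$ with $0$ on the left and $w$ on the right. The result is
$C^1$ with a bounded piecewise continuous second derivative, so by It\^o's formula
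it equals $U^-$ for these sets. Hence \eqref{IE}--\eqref{ends} hold, and
Theorem~\ref{th:2}(ii) identifies the pair. \qed

\appendix
\section*{Appendix: Properties of the process $\Pi$}
Let $Z_t(i,j)$ be the expectation of $L_t(\theta)I(\theta_t=j)$ over the chain
started from $i$, with the path of $Y$ held fixed. The number of jumps of $\theta$
on a bounded interval has all exponential moments, so $Z$ is finite and
c\`adl\`ag by dominated convergence. Also $Z_t(i,i)>0$ and $\E^0Z_t=e^{tQ}$. The
Markov property of $\theta$ gives $Z_{t+s}=Z_tZ'_s$, where under $\PP^0$ the matrix
$Z_s'$ is independent of $\cF_t$ and distributed as $Z_s$.

By Bayes' formula, the law of the observations on $[0,t]$ under $\PP_p$ has
density $\|pZ_t\|$, and $\Pi_t=pZ_t/\|pZ_t\|$. It follows that $\Pi$ is Markov with
semigroup $P_tG(p)=\E^0G(pZ_t)$, and dominated convergence gives the Feller
property. Being c\`adl\`ag, $\Pi$ is the optional projection of $e_\theta$. In the
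setting of \eqref{gauge}, the same computation gives
$\E[G(\rho_{t+s})\mid\cF_t]=P_sG(\rho_t)$ for bounded Borel $G$, where $(\cF_t)$ is
the underlying filtration. This proves \eqref{gauge}.

Fix $t$ and let $\delta=t/l$. In \eqref{density}, replace the state on each
interval $((j-1)\delta,j\delta]$ by $\theta_{(j-1)\delta}$. As $l\to\infty$ the
resulting density converges almost surely to $L_t(\theta)$, because $\theta$ has
finitely many jumps and $Y$ is right-continuous. All these densities have mean
one under the product of $\PP^0$ and the law of the chain. By Scheff\'e's lemma,
\begin{equation}\label{trotter}
\prod_{j=1}^l\Gamma(Y_{j\delta}-Y_{(j-1)\delta})\,e^{\delta Q}\longrightarrow Z_t
\quad\text{in }L^1(\PP^0).
\end{equation}
The factors are independent and identically distributed. Hence, for continuous
$G$, the function $P_tG$ is a pointwise limit of alternating applications of the
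two operations in the proof of Proposition~\ref{pr:cone}.

In the Brownian case, $Z$ and $\Pi$ solve the Zakai and Wonham equations (for the
latter see \cite[Theorem~9.1]{LS}):
\begin{gather}
dZ_t=Z_tQ\,dt+Z_t\operatorname{diag}(h)\,dX_t,\label{zakai}\\
d\Pi_t(i)=(\Pi_tQ)_i\,dt+\bigl(h_i-h(\Pi_t)\bigr)\Pi_t(i)\,d\ol W_t .\notag
\end{gather}
Since $Z_t(i,i)>0$, the process $\Pi$ started in $\cPo$ stays there. It\^o's
formula gives \eqref{ysde} and
\[
d\log\Pi_t(i)=\Bigl(\frac{(\Pi_tQ)_i}{\Pi_t(i)}-\frac{(h_i-h(\Pi_t))^2}2\Bigr)dt
+\bigl(h_i-h(\Pi_t)\bigr)d\ol W_t .
\]
The ratio $(\Pi_tQ)_i/\Pi_t(i)$ is at least $\lambda_{ii}$. So $\Lambda(\Pi_t)$ is
bounded above by $\Lambda(p)+Ct$ plus a stochastic integral with a bounded
integrand, and Doob's inequality gives \eqref{lyap}. Since $\log\Pi_t(i)\le0$, the
same formula shows that
\[
\E_p\int_0^t\frac{|(\Pi_sQ)_i|}{\Pi_s(i)}\,ds\le\Lambda(p)+Ct .
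\]
Consequently $\E_p\int_0^t\|\beta(y_s)\|\,ds\le C(\Lambda(p)+t)$.

If $\chi$ satisfies \eqref{chi}, then
\[
\chi(y_t)=\ol W_t+\chi(y_t-\ol W_t\one).
\]
The last term is absolutely continuous in $t$, with expected variation on $[0,t]$
at most $C(\Lambda(p)+t)$. Thus $\chi(y_t)$ is a continuous semimartingale with
quadratic variation $t$. By Tanaka's formula, its expected local time at any level
up to time $t$ is at most $C(\Lambda(p)+t)$. The occupation times formula gives
\[
\E_p\int_0^tI(|\chi(y_s)|\le\eps)\,ds\le C\eps(\Lambda(p)+t).
\]
Integrating this against $\alpha e^{-\alpha t}dt$ proves \eqref{occ}.

\end{document}
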